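# An ETH-Tight Approximation Scheme for Assortment Optimization under the Multinomial Logit Model with Endogenous Consideration Sets of Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

We study assortment optimization under the choice model of Bai, Feldman, Topaloglu and Wagner, in which a customer has multinomial logit utilities but accepts only her $k$ favorite alternatives, for a random depth $k\le m$. With $n$ products, their approximation scheme takes $n^{O(m)}(n/\epsilon)^{O(1/\epsilon^2)}$ operations. They ask whether a fully polynomial scheme exists and whether a knapsack constraint can be handled. We give a deterministic scheme that allows any depth distribution and a knapsack constraint. Its running time is a fixed polynomial in the input length times $(1/\epsilon)^{O(\log(1/\epsilon)/\log\log(1/\epsilon))}$. Assuming the exponential time hypothesis (ETH), we show that the order of this exponent is optimal when $m$ is part of the input. The lower bound holds without constraints, and even if an extra factor of $n^{O(m)}$ is allowed. In particular, under ETH, the problem with $m$ as part of the input has no fully polynomial-time approximation scheme.

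## 1. Introduction

Under the multinomial logit model, a customer whose favorite products are missing moves down her preference list for as long as the next product beats leaving. Many shoppers give up sooner. Bai et al. (2021) capture this behavior by giving each customer a consideration depth $k$. The customer ranks all products, offered or not, together with the no-purchase option. She takes the best available alternative among the first $k$ and leaves if there is none. Products that are not offered now affect demand, because they use up positions in the ranking. As a result, the expected revenue is no longer a ratio of linear functions.

Bai et al. (2021) prove that maximizing the expected revenue is NP-hard. Their main theorem is a polynomial-time approximation scheme (PTAS) that takes $O(\mathsf{RevOps}\,(n/\epsilon)^{O(1/\epsilon^2)})$ operations. Here $\mathsf{RevOps}=n^{O(m)}$ is the cost of evaluating one assortment by their recursion, and $m$ is the largest depth. They leave open whether there is a fully polynomial-time approximation scheme (FPTAS) and how to deal with a knapsack constraint.

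**Main Contributions:** We give a faster and more general scheme, along with a conditional lower bound that matches it. We write $|I|$ for the binary length of an instance.

*Approximation Scheme.* For any depth distribution and any single knapsack constraint, we find a $(1-\epsilon)$-approximate assortment deterministically in time
$$|I|^{O(1)}\,(1/\epsilon)^{O(\log(1/\epsilon)/\log\log(1/\epsilon))}$$
(Theorem 4.1). The degree of the polynomial depends on neither $\epsilon$ nor $m$, and the dependence on $1/\epsilon$ drops from exponential to quasi-polynomial. The scheme rests on a dichotomy. If there are few products with large preference weights, then we enumerate their subsets. If there are many, then those left out of the assortment smooth the choice probabilities, and a few power sums of the preference weights carry all the information that we need.

*Matching Lower Bound.* Under ETH, there is a constant $\alpha>0$ such that no deterministic algorithm finds $(1-\epsilon)$-approximate assortments in time
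$$(|I|\,n^m)^{O(1)}\,(1/\epsilon)^{\alpha\log(1/\epsilon)/\log\log(1/\epsilon)},$$
even without constraints (Theorem 6.1). Thus, ETH excludes an FPTAS, and it also excludes a running time of $\mathsf{RevOps}\cdot(|I|/\epsilon)^{O(1)}$. The largest depth grows with the size of our hard instances. We do not decide whether each fixed $m$ admits an FPTAS whose degree depends on $m$.

**Related Literature:** The closest work is Bai et al. (2021), which was published as Bai et al. (2024) with depths called rank cutoffs. Our comparisons refer to the 2021 version, and we know of no faster scheme for this model in the literature. Khalid and Sturt (2025) use the model as a test case for sample average approximation. Akchen et al. (2026) give a PTAS for a different model of endogenous consideration, in which customers substitute among a bounded number of nearby sizes. Feldman and Topaloglu (2018) and Désir et al. (2022) give FPTASs for other capacitated logit models. Our dynamic program follows the guessing and rounding pattern of the last two papers.

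Two of our tools come from the study of sums of independent Bernoulli variables. Daskalakis and Papadimitriou (2015) show that matching power sums makes such distributions close, and they search over power sums by dynamic programming. Diakonikolas et al. (2016a,b) expand the logarithm of the Fourier transform and observe that fewer power sums are needed when the variance is large. They also show that an $\epsilon$-cover of all such distributions has size $(1/\epsilon)^{\Omega(\log(1/\epsilon))}$, so enumerating a generic cover would be too slow for us. In addition, we need one set of power sums to control a continuum of distributions, and we need a relative error.

Our lower bound passes through an approximate version of the moments subset sum problem. Gandikota et al. (2018) prove that the exact problem is NP-hard for up to order $\log n/\log\log n$ moments, and they use auxiliary numbers to correct the higher moments. Wan and Zhang (2026) give related recent results over finite fields. We need a sharp tradeoff between the number of moments and the numerical precision, for which we give a separate reduction.

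**Organization:** Section 2 gives an integral form of the choice probabilities, and Section 3 states the optimization problem. Section 4 outlines the approximation scheme, and Section 5 proves its two parts. Section 6 outlines the lower bound, and Section 7 proves its two parts. Section 8 concludes.

## 2. Choice Probabilities through Exponential Clocks

Let $N=\{1,\ldots,n\}$ index the products and let $0$ denote the no-purchase option. Alternative $i$ has preference weight $v_i>0$, with $v_0=1$. Its utility $U_i$ is Gumbel with location $\ln v_i$ and scale one. The depth $Y$ equals $k\in\{1,\ldots,m\}$ with probability $\lambda^k$. All of these random variables are independent. For $S\subseteq N$, let $V(S)=\sum_{i\in S}v_i$.

We use the classical exponential representation of logit rankings; see Yellott (1977). The variable $E_i=e^{-U_i}$ is exponential with rate $v_i$, and we call it the clock of alternative $i$. The customer prefers alternatives whose clocks ring earlier. Let $Z_T(t)=|\{i\in T:E_i\le t\}|$, and define
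$$G^k(S)=\int_0^\infty e^{-(1+V(S))t}\;\mathbb P\{Z_{N\setminus S}(t)<k\}\,dt,\qquad G(S)=\sum_{k=1}^m\lambda^k\,G^k(S).\tag{1}$$
The integrand lies between $e^{-(1+V(N))t}$ and $e^{-t}$, so $\frac1{1+V(N)}\le G^k(S)\le1$.

**Lemma 2.1 (Integral Form)** *If the assortment $S$ is offered, then a customer with depth $k$ buys product $i\in S$ with probability $v_i\,G^k(S)$.*

*Proof:* Given $E_i=t$, she buys $i$ exactly when no other clock in $S\cup\{0\}$ has rung by time $t$ and fewer than $k$ clocks in $N\setminus S$ have. These two events are independent, and the first has probability $e^{-(1+V(S)-v_i)t}$. Integrating against the density $v_ie^{-v_it}$ gives the result. ■

The value $G^k(S)$ can be far smaller than $1/(1+V(S))$, so an additive estimate is not enough by itself. The next lemma will turn additive errors into relative ones.

**Lemma 2.2 (Reciprocal Bound)** *For all $S\subseteq N$ and all $k$, we have*
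$$0\;\le\;\frac1{G^k(S)}-\frac1{G^k(\varnothing)}\;\le\;V(S).$$

*Proof:* Assume $S\neq\varnothing$, and view the clocks as the first points of independent Poisson processes. Let $\sigma$ be the first time by which either process $0$ or $k$ distinct product processes have had a point. Let $\tau=\min_{i\in S}E_i$. The integrand in (1) is $\mathbb P\{\min(\sigma,\tau)>t\}$. Therefore $G^k(S)=\mathbb E\min(\sigma,\tau)\le\mathbb E\sigma=G^k(\varnothing)$, which is the first inequality.

Define $\sigma'$ in the same way as $\sigma$, but use only the points after $\tau$ and measure time from $\tau$. Then $\sigma\le\tau+\sigma'$. By the strong Markov property, $\sigma'$ has the law of $\sigma$ and is independent of the event $\{\tau<\sigma\}$. On this event the customer makes a purchase, so its probability is at most $V(S)\,G^k(S)$. Hence
$$G^k(\varnothing)-G^k(S)=\mathbb E(\sigma-\tau)^+\le V(S)\,G^k(S)\,G^k(\varnothing).$$
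Dividing by $G^k(S)\,G^k(\varnothing)$ gives the second inequality. ■

## 3. Assortment Optimization Problem

Product $i$ earns revenue $r_i\ge0$ and occupies $c_i\ge0$ units of a capacity $C\ge0$. Let $w_i=r_iv_i$ and $W(S)=\sum_{i\in S}w_i$. By Lemma 2.1, the expected revenue is $R(S)=W(S)\,G(S)$, so our problem is
$$\max_{S\subseteq N}\Big\{W(S)\,G(S)\;:\;\sum_{i\in S}c_i\le C\Big\}.\tag{2}$$
Setting all $c_i=0$ gives the unconstrained problem of Bai et al. (2021), and setting all $c_i=1$ gives a cardinality constraint. The input lists the rational numbers $v_i,r_i,c_i,C,\lambda^k$ in binary. All running times count bit operations.

Since $G(S)$ is a one-dimensional integral of a monotone function, we can evaluate it quickly for any $m$. We prove the next lemma in Appendix A.

**Lemma 3.1 (Revenue Evaluation)** *Given $S$ and $\epsilon\in(0,1/2)$, we can compute $R(S)$ within a factor of $1\pm\epsilon$ deterministically in time $(|I|/\epsilon)^{O(1)}$.*

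## 4. Approximation Scheme

We first fix the parameters, then state two intermediate results, and finally combine them. Let $\rho$ be an integer that exceeds a sufficiently large absolute constant, and set
$$L=\rho^8,\qquad\epsilon=2^{-L},\qquad\beta=\rho^{12},\qquad d=\Big\lceil\frac{8L}{\log_2\rho}\Big\rceil,\qquad\gamma=\epsilon^8\rho^{-9d}.\tag{3}$$
Thus $d=O(L/\log L)$, $\rho^{-d}\le\epsilon^8$ and $1/\gamma=2^{O(L)}$.

Let $S^*$ be an optimal solution to (2). We may assume that $R(S^*)>0$. We guess the power of two $\Gamma$ that satisfies $\Gamma/2<1+V(S^*)\le\Gamma$. There are $O(|I|)$ possible values. Let $u_i=v_i/\Gamma$ for $i\in N\cup\{0\}$, and define the power sums $P_j(S)=\sum_{i\in S}u_i^j$. For the correct guess, we have $\frac12<u_0+P_1(S^*)\le1$.

For $g=0,1,\ldots$, let class $g$ be $N_g=\{i\in N:2^{-g-1}<u_i\le2^{-g}\}$. We call this class *crowded* if $\log_2|N_g|\ge\beta\,2^{-g}$, and we set
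$$\theta=\max\big(\{\rho^{-10}\}\cup\{2^{-g}:N_g\text{ is crowded}\}\big).$$
Product $i$ is *small* if $u_i\le\theta$ and *large* if $\theta<u_i\le1$. Products with $u_i>1$ stay in $N$, but we never offer them.

Two assortments $S$ and $S'$ made of small and large products are *matched* if they contain the same large products, both $u_0+P_1(S)$ and $u_0+P_1(S')$ lie in $[\frac14,2]$, and
$$|P_j(S)-P_j(S')|\le2\gamma\qquad\forall\,j=1,\ldots,d.$$

**Part 1. Stability of Choice Probabilities:** Matched assortments have the following property.

- **(Stability)** If $S$ and $S'$ are matched, then $|G^k(S)-G^k(S')|\le\epsilon^2/\Gamma$ for all $k$.

**Part 2. Candidate Assortments:** For each guess $\Gamma$, we build a collection of feasible assortments with the following properties.

- **(Small Collection)** The construction takes time $|I|^{O(1)}\,2^{O(Ld)}$.
- **(Match to Optimal)** For the correct guess, the collection contains an assortment $\widetilde S$ that is matched with $S^*$ and satisfies $W(\widetilde S)\ge(1-\epsilon)\,W(S^*)$.

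We prove the two parts in Sections 5.1 and 5.2. Together they give the following theorem.

**Theorem 4.1 (Approximation Scheme)** *There is a deterministic algorithm that, for any instance of problem (2) and any $\epsilon\in(0,1/16)$, finds a $(1-\epsilon)$-approximate solution in time $|I|^{O(1)}(1/\epsilon)^{O(\log(1/\epsilon)/\log\log(1/\epsilon))}$. The implied constants are absolute.*

*Proof:* First let $\epsilon$ have the form in (3). Fix $k$, and write $G=G^k(S^*)$ and $\widetilde G=G^k(\widetilde S)$. Both assortments have total preference weight at most $2\Gamma$, so Lemma 2.2 gives $|1/G-1/\widetilde G|\le2\Gamma$. By the stability property,
$$\frac{(G-\widetilde G)^2}{G\,\widetilde G}=|G-\widetilde G|\,\Big|\frac1G-\frac1{\widetilde G}\Big|\le2\epsilon^2.$$
If $\widetilde G<G$, then this gives $G-\widetilde G\le\sqrt2\,\epsilon\,G$. So $\widetilde G\ge(1-2\epsilon)\,G$ in all cases. Averaging over $k$ and using the bound on $W(\widetilde S)$, we get $R(\widetilde S)\ge(1-3\epsilon)\,R(S^*)$.

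We build the collections for all guesses, evaluate each candidate by Lemma 3.1, and return the one with the largest estimate. Its expected revenue is at least $\frac{1-\epsilon}{1+\epsilon}(1-3\epsilon)\,R(S^*)\ge(1-5\epsilon)\,R(S^*)$. The total time is $|I|^{O(1)}2^{O(L^2/\log L)}$.

For an arbitrary target accuracy $\epsilon'$, take the least admissible $\rho$ with $5\epsilon\le\epsilon'$. Then $L=\Theta(\log(1/\epsilon'))$, and the result follows. ■

## 5. Stability and Candidate Collection

### 5.1 Stability of Choice Probabilities

We compare the generating functions of $Z_{N\setminus S}$ and $Z_{N\setminus S'}$ on the unit circle. At each point, either their logarithms have rapidly converging expansions in the power sums, or a crowded class makes both functions negligible.

**Proposition 5.1 (Stability)** *If $S$ and $S'$ are matched, then $|G^k(S)-G^k(S')|\le\epsilon^2/\Gamma$ for all $k$.*

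*Proof:* Rescaling time in (1) gives
$$\Gamma\,G^k(S)=\int_0^\infty e^{-(u_0+P_1(S))t}\;\mathbb P\{Z_{N\setminus S}(t/\Gamma)<k\}\,dt.\tag{4}$$
Fix $t\in[0,12L]$, and let $q_i=1-e^{-u_it}$. For a complex number $x$ with $|x|=1$, let $\zeta=x-1$. The generating functions of $Z=Z_{N\setminus S}(t/\Gamma)$ and $Z'=Z_{N\setminus S'}(t/\Gamma)$ at $x$ are
$$\chi=\prod_{i\in N\setminus S}(1+\zeta q_i),\qquad\chi'=\prod_{i\in N\setminus S'}(1+\zeta q_i).$$
Since $2\,\mathrm{Re}\,\zeta=-|\zeta|^2$, each factor satisfies
$$|1+\zeta q_i|^2=1-q_i(1-q_i)|\zeta|^2\le1.\tag{5}$$
We claim that $|\chi-\chi'|\le\epsilon^6$, and we distinguish two cases.

*Case 1: $|\zeta|\,(e^{\rho\theta t}-1)\le\frac12$.* The function $\psi(u)=\ln(1+\zeta(1-e^{-ut}))$ is analytic on the complex disc $|u|\le\rho\theta$. It has modulus at most one there, and $\psi(0)=0$. By Cauchy's estimate, $\psi(u)=\sum_{j\ge1}\psi_ju^j$ with $|\psi_j|\le(\rho\theta)^{-j}\le\rho^{9j}$.

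Let $B$ and $B'$ be the sets of small products in $S$ and $S'$. Their power sums differ by at most $2\gamma$ for $j\le d$, and both lie in $[0,2\theta^{j-1}]$ for every $j$. Therefore
$$\Big|\sum_{i\in B}\psi(u_i)-\sum_{i\in B'}\psi(u_i)\Big|\;\le\;2\gamma\,d\,\rho^{9d}+\frac2\theta\sum_{j>d}\rho^{-j}\;\le\;(2d+2\rho^{10})\,\epsilon^8\;\le\;\epsilon^7.$$
Since $S$ and $S'$ have the same large products, $\chi\exp(\sum_{i\in B}\psi(u_i))=\chi'\exp(\sum_{i\in B'}\psi(u_i))$. Using $|\chi|\le1$, we get $|\chi-\chi'|\le e^{\epsilon^7}-1\le\epsilon^6$.

*Case 2: $|\zeta|\,(e^{\rho\theta t}-1)>\frac12$.* Since $|\zeta|\le2$, we have $\rho\theta t>\ln\frac54>\frac15$. Since $t\le12\rho^8$, it follows that $\theta>1/(60\rho^9)>\rho^{-10}$. So $\theta=2^{-g}$ for a crowded class $g$, and $\beta\theta\ge\rho^3/60$.

This class has at least $2^{\beta\theta}$ products. At most $8/\theta\le8\rho^{10}$ of them are in $S\cup S'$, so at least $2^{\beta\theta}/2$ are in neither assortment. Each of these satisfies $q_i\ge1-e^{-\theta t/2}\ge1/(20\rho)$ and $1-q_i\ge e^{-\theta t}$. Also $|\zeta|\ge e^{-\rho\theta t}/2$. Thus
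$$\sum_{i\notin S\cup S'}q_i(1-q_i)|\zeta|^2\;\ge\;\frac{2^{\beta\theta}e^{-3\rho\theta t}}{160\rho}\;\ge\;\frac{2^{\theta\rho^{12}}e^{-36\,\theta\rho^9}}{160\rho}\;\ge\;\frac{2^{\rho^3/120}}{160\rho}\;\ge\;14L.$$
By (5), both $|\chi|$ and $|\chi'|$ are at most $e^{-7L}\le\epsilon^7$. This proves the claim.

Telescoping the two products and using (5), we also have $|\chi-\chi'|\le|\zeta|\sum_{i\in S\cup S'}q_i\le4t\,|\zeta|$. The geometric mean of the two bounds gives $|\chi-\chi'|/|\zeta|\le2\epsilon^3\sqrt{t/|\zeta|}$.

As a function of $x$, the ratio $(\chi-\chi')/(1-x)$ is a polynomial whose coefficient of $x^{k-1}$ is $\mathbb P\{Z<k\}-\mathbb P\{Z'<k\}$. Each coefficient of a polynomial is bounded by its average modulus on the unit circle. Since $|\zeta|\ge2|\arg x|/\pi$, the average of $|\zeta|^{-1/2}$ is at most $\sqrt2$. Hence $|\mathbb P\{Z<k\}-\mathbb P\{Z'<k\}|\le3\epsilon^3\sqrt t$.

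Finally, the exponential factors in (4) for $S$ and $S'$ differ by at most $2\gamma t$, and each is at most $e^{-t/4}$. Therefore
$$\Gamma\,|G^k(S)-G^k(S')|\le\int_0^{12L}\big(2\gamma t+3\epsilon^3\sqrt t\big)\,dt+4e^{-3L}\le\epsilon^2.\qquad■$$

### 5.2 Constructing the Candidate Assortments

We enumerate the large products and choose the small ones by dynamic programming.

**Proposition 5.2 (Candidate Collection)** *For each guess $\Gamma$, we can construct a collection of feasible assortments with the two properties in Part 2.*

*Proof:* We first list all sets $A$ of large products with $P_1(A)\le1$. The large products lie in at most $1+10\log_2\rho$ classes, and none of these is crowded. Each such class satisfies $\sum_{i\in N_g}2^{-2\beta u_i}\le|N_g|\,2^{-\beta2^{-g}}\le1$. Summing over all sets of large products, we see that the length of the list is at most
$$\sum_A2^{2\beta(1-P_1(A))}=2^{2\beta}\prod_{i\text{ large}}\big(1+2^{-2\beta u_i}\big)\le2^{2\beta}e^{1+10\log_2\rho}=2^{O(L^{3/2})}.$$
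The listed family is closed under taking subsets, so depth-first search generates it in polynomial time per member.

Next we guess $\overline w=\max_{i\in S^*}w_i>0$, for which there are at most $n$ choices. We give each small product with $w_i\le\overline w$ the *signature*
$$\Big(\Big\lfloor\frac{n\,w_i}{\epsilon\,\overline w}\Big\rfloor,\ \Big\lfloor\frac{n\,u_i}\gamma\Big\rfloor,\ \Big\lfloor\frac{u_i^2}{\gamma^2}\Big\rfloor,\ \ldots,\ \Big\lfloor\frac{u_i^d}{\gamma^2}\Big\rfloor\Big),$$
with coordinates indexed $0,\ldots,d$. The signature $(s_0,\ldots,s_d)$ of a set $B$ is the sum of the signatures of its members. We keep only sets with $s_1\le n/\gamma$. For such a set,
$$0\le W(B)-\frac{\epsilon\overline w}n\,s_0\le\epsilon\overline w,\qquad0\le P_1(B)-\frac\gamma n\,s_1\le\gamma,\qquad0\le P_j(B)-\gamma^2s_j\le2\gamma\quad(2\le j\le d).\tag{6}$$
The first two bounds are immediate, and the second gives $P_1(B)\le2$. For the third, rounding loses at most $\min\{\gamma^2,u_i^2\}\le\gamma u_i$ on product $i$. This is why the precision of the higher power sums does not need to depend on $n$.

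The number of possible signatures is at most $(n^2/\epsilon+1)(n/\gamma+1)(2/\gamma^2+1)^{d-1}=n^3\,2^{O(Ld)}$. We scan the products one at a time, and for each signature we store a set of least space among the subsets of scanned products with that signature. The candidates are the feasible unions $A\cup B$ of a listed set $A$ and a stored set $B$, over all guesses of $\overline w$. Since $L^{3/2}=O(Ld)$, the total time is $|I|^{O(1)}2^{O(Ld)}$.

For the correct guesses, let $A^*$ and $B^*$ be the large and small parts of $S^*$. The set $A^*$ is listed. Since $P_1(B^*)\le1$, some stored set $\widetilde B$ has the signature of $B^*$ and uses no more space. Thus $\widetilde S=A^*\cup\widetilde B$ is a candidate. By (6), its first $d$ power sums are within $2\gamma$ of those of $S^*$, and $u_0+P_1(\widetilde S)\in[\frac12-\gamma,1+\gamma]$. So it is matched with $S^*$. Also $W(\widetilde S)\ge W(S^*)-\epsilon\overline w\ge(1-\epsilon)\,W(S^*)$. ■

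## 6. Matching Lower Bound

From here on there is no capacity constraint, and the parameters of Sections 4 and 5 are no longer in use.

ETH states that, for some $\alpha_0>0$, no deterministic algorithm decides 3-SAT on $s$ variables in time $O(2^{\alpha_0s})$ (Impagliazzo and Paturi 2001). By the sparsification lemma of Impagliazzo et al. (2001), the same then holds, with a smaller constant, when $s$ counts clauses. We can replace the occurrences of each variable by copies joined in a cycle of implications, as in Tovey (1984). Hence, under ETH, there is $\alpha_1>0$ such that time $O(2^{\alpha_1s})$ does not suffice for formulas with $s$ variables, at most three literals per clause, and at most three clauses per variable.

Fix such a formula, with $s$ large. Let $b$ be the least integer for which $H=4^b$ satisfies $s\le bH^2/200$. Then $H^2\log H=\Theta(s)$. For an absolute integer constant $c\ge1$ that we choose in Section 7.1, set
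$$\delta=H^{-(2c+13)},\qquad\eta=\delta^{3H}.\tag{7}$$

**Part 1. From Formulas to Power Sums:** In time $H^{O(1)}$, we construct two lists of rational numbers, $(\xi_1,\ldots,\xi_n)$ and $(\xi^*_1,\ldots,\xi^*_{n'})$. Each list has at most $H^c$ entries, all in $(0,H^c]$. For $T\subseteq\{1,\ldots,n\}$, let
$$D_j(T)=\sum_{i\in T}\xi_i^j-\sum_{l=1}^{n'}(\xi_l^*)^j.$$
We call $T$ *accurate* if $|D_j(T)|<\eta/2$ for all $j=1,\ldots,H$. The lists have the following properties.

- **(Completeness)** If the formula is satisfiable, then some $T$ has $|D_j(T)|\le\eta^2H^{cH}$ for $1\le j\le2H$, and $|D_j(T)|\le\eta H^{cj}$ for $j>2H$.
- **(Soundness)** If an accurate set exists, then the formula is satisfiable.

**Part 2. From Power Sums to Revenues:** In time $2^{O(H\log H)}$, we construct an unconstrained instance of problem (2) and an accuracy $\epsilon=2^{-\Theta(H\log H)}$ with the following properties.

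- **(Short Instance)** The instance has $n+1$ products, largest depth $m=11H$ and length $H^{O(1)}$.
- **(Recovery)** If the formula is satisfiable, then $\{1,\ldots,n\}\setminus S$ is accurate for every $(1-\epsilon)$-approximate solution $S$.

We prove the two parts in Sections 7.1 and 7.2. All implied constants in them are absolute.

**Theorem 6.1 (Lower Bound)** *Assume ETH. There is $\alpha>0$ such that no deterministic algorithm finds a $(1-\epsilon)$-approximate solution, for every unconstrained instance of problem (2) and every $\epsilon\in(0,1/16)$, in time $(|I|\,n^m)^{O(1)}(1/\epsilon)^{\alpha\log(1/\epsilon)/\log\log(1/\epsilon)}$. In particular, there is no FPTAS when $m$ is part of the input.*

*Proof:* Suppose that such an algorithm exists. We run it on the instance in Part 2, obtain $S$, and test in exact arithmetic whether $\{1,\ldots,n\}\setminus S$ is accurate. By recovery and soundness, the test succeeds if and only if the formula is satisfiable.

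The construction, the test and the factor $(|I|\,n^m)^{O(1)}$ are all bounded by $2^{O(H\log H)}=2^{o(s)}$. Since $\log(1/\epsilon)=\Theta(H\log H)$, we have
$$\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}=\Theta(H^2\log H)=\Theta(s).$$
So the total time is $2^{K\alpha s+o(s)}$ for an absolute constant $K$. For $\alpha<\alpha_1/K$, this contradicts ETH. ■

## 7. Hard Power Sums and Hard Assortments

### 7.1 From Formulas to Power Sums

We must fit order $H^2\log H$ binary constraints into $H$ power sums, each with $O(H\log H)$ bits of precision. To do so, we place the constraints on the links of a dense bipartite graph whose nodes are integers. Reducing the power sums modulo different primes will isolate different matchings in this graph.

**Proposition 7.1 (Power Sum Instance)** *For a suitable absolute constant $c$, we can construct lists with the properties in Part 1 in time $H^{O(1)}$.*

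*Proof:* We proceed in five steps.

*Step 1: Links.* Let $M=H^{80}$. The left nodes are $1,\ldots,H$ and the right nodes are $M+H+1,\ldots,M+2H$. A left node $g$ and a right node $a$ have *shift* $h=a-g-M\in\{1,\ldots,2H\}$. A shift $h$ is *good* if $M+h$ has a prime factor larger than $2H$. In that case we fix one such factor $p_h$, found by trial division. These primes are distinct, since a prime larger than $2H$ divides at most one of $M+1,\ldots,M+2H$. Let $Q\le(2M)^{2H}$ be their product.

A pair $(g,a)$ with a good shift is a *link*. The links of shift $h$ form a matching, and each of them satisfies $a\equiv g\pmod{p_h}$. By Lemma B.1 in Appendix B, at most $H/10$ shifts are not good.

*Step 2: Equations on links.* We place the variables of the formula on the left nodes, with at most $\lceil s/H\rceil$ on each. Every clause receives its own binary unknowns, namely a copy of each of its variables and two slack bits. It also receives at most four linear equations. Up to three say that each copy equals its variable. The last says that the number of true literals, computed from the copies, equals one plus the sum of the slack bits. The system has a binary solution exactly when the formula is satisfiable. At any binary point, the two sides of each equation differ by at most three.

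We place the clauses on the right nodes one at a time. The unknowns of a clause go to its node, and each of its equations goes to a link whose endpoints hold all unknowns of that equation. Call a link *full* if it holds more than $b-4$ equations. The links at one left node hold at most $12\lceil s/H\rceil\le0.06\,bH+12$ equations in total. So, for large $b$, at most $H/10$ of them are full.

Each of the at most three left nodes involved in a clause thus excludes at most $H/5$ right nodes, through either a missing link or a full one. Some right node remains, and we put the clause there. In the end, each link holds at most $b$ equations.

Let $x=(x_i)$ be the vector of all unknowns, and let $a_i$ be the node holding $x_i$. For a link $e$, we multiply the residuals of its equations by $1,4,4^2,\ldots$ and add them. This gives an affine function $\mathrm{res}_e(x)=\sum_iA_{ei}x_i-B_e$ with integer coefficients, which involves only unknowns at the endpoints of $e$. For binary $x$, we have $|\mathrm{res}_e(x)|<4^b=H$. Also, $\mathrm{res}_e(x)=0$ if and only if all equations on $e$ hold, since otherwise the first nonzero residual would have to be divisible by four.

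*Step 3: Chinese remaindering.* For each unknown $x_i$, we choose an integer $y_i\in[0,Q)$ as follows. For every good shift $h$, we require $y_i\equiv A_{ei}\pmod{p_h}$, where $e$ is the link of shift $h$ at node $a_i$. If there is no such link, then we require residue zero. For each left node $g$, we choose $y_g^*\in[0,Q)$ in the same way from the numbers $B_e$. For a polynomial $P$, define
$$\Phi_x(P)=\sum_ix_i\,y_i\,P(a_i)-\sum_{g=1}^Hy_g^*\,P(g).$$
The endpoints of a link of shift $h$ are congruent modulo $p_h$. So, for every $P\in\mathbb Z[X]$ and every good $h$,
$$\Phi_x(P)\equiv\sum_{e=(g,a)\text{ of shift }h}\mathrm{res}_e(x)\,P(g)\pmod{p_h}.\tag{8}$$

*Step 4: From congruences to equalities.* For each $a=1,\ldots,2H$ and $l=0,\ldots,\lceil\log_2(H^4(2M)^{2H})\rceil$, we add two auxiliary binary unknowns with $a_i=a$ and $y_i=\pm2^lQ$. We include them in $x$ and in $\Phi_x$, which leaves (8) valid. We make two claims.

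- (a) If a binary $x$ has $\Phi_x(X^j)=0$ for all $0\le j<H$, then the formula is satisfiable.
- (b) If the formula is satisfiable, then some binary $x$ has $\Phi_x(X^j)=0$ for all $0\le j<2H$.

For (a), the Vandermonde matrix on $1,\ldots,H$ is invertible modulo $p_h$. So (8) gives $\mathrm{res}_e(x)\equiv0\pmod{p_h}$ for every link $e$ of shift $h$. Since $|\mathrm{res}_e(x)|<p_h$, all equations hold.

For (b), start from a solution $x$ of the equations with all auxiliary unknowns at zero. By (8), $Q$ divides $\Phi_x(P)$ for every $P\in\mathbb Z[X]$. The Lagrange polynomials on the points $1,\ldots,2H$ are
$$\ell_a(X)=\binom{X-1}{a-1}\binom{2H-X}{2H-a}.$$
They take integer values at integers, so $\Phi_x(\ell_a)$ is an integer. Moreover, $(2H)!\,\ell_a\in\mathbb Z[X]$ and $Q$ is coprime to $(2H)!$, so $Q$ divides $\Phi_x(\ell_a)$.

There are at most $H^3$ original unknowns, and all nodes are at most $2M$. Hence $|\Phi_x(\ell_a)|\le H^4(2M)^{2H}Q$. We can therefore switch on auxiliary unknowns at $a$ whose values $y_i$ add up to $-\Phi_x(\ell_a)$. Doing so does not affect $\Phi_x(\ell_{a'})$ for $a'\ne a$. After we treat every $a$, the functional $\Phi_x$ vanishes on a basis of the polynomials of degree less than $2H$. This proves (b).

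*Step 5: The lists.* The first list contains the two numbers $a_i+\eta y_i$ and $a_i$ for each unknown, together with the numbers $1,\ldots,H$. The second list contains $a_i$ for each unknown, together with $g+\eta y_g^*$ for $g=1,\ldots,H$.

We have $n'\le n=H^{O(1)}$, and all $|y_i|$ and $y_g^*$ are at most some $\overline y=H^{O(H)}$. These bounds do not involve $\eta$. So we can fix an absolute constant $c$ such that $n\le H^c$, $3M\le H^c$ and
$$n\,j^2\,(3M)^j\,\overline y^{\,2}\le H^{c\max\{H,\,j/2\}}\qquad\forall\,j\ge1.$$
By (7), we then have $\eta\,\overline y\le\eta H^{cH}\le\frac12$, so all entries lie in $[\frac12,3M]$.

Given $T$, let $x_i=1$ exactly when $T$ contains the entry $a_i+\eta y_i$ of unknown $i$. Let $I_j(T)$ be the integer obtained by setting $\eta=0$ in $D_j(T)$. Taylor's theorem gives
$$|D_j(T)-I_j(T)|\le\eta\,H^{c\max\{H,\,j/2\}},\qquad|D_j(T)-I_j(T)-j\,\eta\,\Phi_x(X^{j-1})|\le\eta^2H^{c\max\{H,\,j/2\}}.\tag{9}$$

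For completeness, take $x$ from (b). Let $T$ contain $a_i+\eta y_i$ when $x_i=1$, contain $a_i$ when $x_i=0$, and contain the last $H$ entries. Then $I_j(T)=0$ for all $j$, and (9) gives both required bounds.

For soundness, let $T$ be accurate and $1\le j\le H$. The first bound in (9) gives $|I_j(T)|<1$, so $I_j(T)=0$. The second bound then gives $|\Phi_x(X^{j-1})|<1$, so this integer is zero as well. Claim (a) finishes the proof. ■

### 7.2 From Power Sums to Revenues

We use depth probabilities that increase geometrically. Up to a negligible error, $G$ is then proportional to the standard logit term minus a mixture of exponentials. We choose the revenues to cancel the first-order terms around the target power sums. What remains is a penalty for missing the target. Throughout this section, asymptotic notation refers to $H\to\infty$ and is uniform in $T$.

**Preference Weights and Depths:** Let $z=H^4$, $m=11H$ and $\kappa=\delta/(4zH^{2c})$. We set
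$$v_i=\kappa\,\xi_i\quad(i\le n),\qquad v_{n+1}=1,\qquad\lambda^k=\frac{z^k-z^{k-1}}{z^m-1}\quad(k=1,\ldots,m).$$
Let $V^*=\kappa\sum_l\xi_l^*$. Both $V^*$ and $\sum_{i\le n}v_i$ are at most $\delta/(4z)$. For $T\subseteq\{1,\ldots,n\}$, let $S_T=\{1,\ldots,n+1\}\setminus T$. Define
$$f(y)=\ln\big(1+z(e^y-1)\big),\qquad F_T(t)=\sum_{i\in T}f(v_it),\qquad F^*(t)=\sum_lf(\kappa\,\xi_l^*\,t).$$
For $y\ge0$, Bernoulli's inequality gives $0\le f(y)\le zy$. So $F_T(t)$ and $F^*(t)$ lie in $[0,\delta t/4]$. Next, let
$$\Omega=2+\sum_{i\le n}v_i,\qquad\Lambda=\Omega-V^*,\qquad J=\int_0^\infty e^{-\Omega t+F^*(t)}\,dt,\qquad\omega=z^{-m}J\Lambda.$$
Then $\Lambda=2+O(\delta)$, $J=\frac12+O(\delta)$ and $\omega=(1+O(\delta))\,z^{-m}$. The function $\nu(t)=e^{-\Omega t+F^*(t)}/J$ is a probability density on $[0,\infty)$. We measure the distance of $T$ from the target by
$$\varphi_T=F_T-F^*,\qquad\sigma_T=\frac{V(T)-V^*}\Lambda,\qquad\mu_T=\int\varphi_T\,\nu\,dt,\qquad\Delta_T=\int(e^{\varphi_T}-1-\varphi_T)\,\nu\,dt.$$
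Note that $\Delta_T\ge0$ and that $\sigma_T$ and $\mu_T$ are $O(\delta)$.

**Revenues:** The quantity $1-\omega-\sigma_T+\omega\mu_T$ is affine in the indicator vector of $T$. Adding product $i$ to $T$ lowers it by
$$w_i=\frac{v_i}\Lambda-\omega\int f(v_it)\,\nu(t)\,dt=\Big(\frac12+o(1)\Big)v_i>0.$$
Let $w_{n+1}=1+o(1)$ be its value at $T=\{1,\ldots,n\}$. We set $r_i=w_i/v_i$ for every product, so that
$$W(S_T)=1-\omega-\sigma_T+\omega\mu_T.\tag{10}$$
We will round these revenues to rational numbers at the end.

The Taylor coefficients of $\varphi_T$ connect $\Delta_T$ with the power sums. By Lemma C.1 in Appendix C, the coefficients of $f$ satisfy $f_1=z$ and $1/j!\le|f_j|\le(4z)^j$. Thus, for $0\le t<1/\delta$,
$$\varphi_T(t)=\sum_{j\ge1}\varphi_{T,j}\,t^j,\qquad\varphi_{T,j}=f_j\,\kappa^jD_j(T),\qquad|\varphi_{T,j}|\le(\delta H^{-2c})^j\,|D_j(T)|\le\delta^j.\tag{11}$$

**Lemma 7.2 (Revenue as a Penalty)** *Let $K_0=(1-z^{-m})\,\Lambda$. For every $T$ and every $j=1,\ldots,m$, we have*
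$$|\varphi_{T,j}|\le(2m)^{2j+1}\big(O(\sqrt{\Delta_T})+\delta^m\big),\tag{12}$$
$$K_0\,R(S_T)=(1-\omega)^2-\omega\,\big[(1+o(1))\,\Delta_T+O(\delta^m)\big].\tag{13}$$

*Proof:* We drop the subscript $T$ from $\varphi$, $\sigma$, $\mu$ and $\Delta$. For $|y|\le1$, we have $y^2/3\le e^y-1-y\le y^2$. On $[0,1]$, we have $|\varphi|\le1$, and $\nu$ is bounded below by a positive constant. So $\|\varphi\|_{L^2[0,1]}=O(\sqrt\Delta)$. By (11), the Taylor polynomial of degree $m$ is within $\delta^m$ of $\varphi$ on $[0,1]$. Applying Lemma C.2 to this polynomial gives (12).

Since $\varphi_{T,1}=z\Lambda\sigma$ and $(2m)^3/z=O(1/H)$, the case $j=1$ bounds $\sigma$. Jensen's inequality gives $\Delta\ge e^\mu-1-\mu$, which bounds $\mu$. We obtain
$$|\sigma|=o(1)\,(\sqrt\Delta+\delta^m),\qquad\mu^2\le3\Delta.\tag{14}$$

We now compute $G(S_T)$. For each integer $j\ge0$, the depth satisfies
$$(1-z^{-m})\,\mathbb P\{Y>j\}=(1-z^{j-m})^+=1-z^{j-m}+(z^{j-m}-1)^+.$$
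Also $1+V(S_T)=\Omega-V(T)=\Lambda(1-\sigma)$. Following (1), we put $j=Z_T(t)$, take expectations, and integrate each of the three terms against $e^{-(\Omega-V(T))t}$.

The first term gives $1/(\Lambda(1-\sigma))$. For the second term, independence gives $\mathbb E\,z^{Z_T(t)}=e^{-V(T)t+F_T(t)}$, so it contributes
$$-z^{-m}J\int e^\varphi\,\nu\,dt=-z^{-m}J\,(1+\mu+\Delta).$$
For the third term, a union bound gives $\mathbb P\{Z_T(t)=j\}\le(V(T)\,t)^j/j!$. Its contribution is therefore nonnegative and at most $z^{-m}\sum_{j>m}(zV(T))^j\le z^{-m}\delta^m$. Multiplying by $\Lambda$, we get
$$K_0\,G(S_T)=\frac1{1-\sigma}-\omega\,(1+\mu+\Delta)+O(\omega\,\delta^m).$$
We multiply this by (10) and expand. The terms that are linear in $\sigma$ and $\mu$ cancel, which leaves
$$K_0\,R(S_T)=(1-\omega)^2-\omega\Big[W(S_T)\,\Delta-2\sigma\mu+\omega\mu^2+\frac{1-\mu}{1-\sigma}\,\sigma^2+O(\delta^m)\Big].$$
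Here $W(S_T)=1+o(1)$. By (14), the three middle terms add up to $o(1)\,(\Delta+\delta^m)$. This proves (13). ■

**Proposition 7.3 (Assortment Instance)** *After rounding the revenues, the instance above has the properties in Part 2.*

*Proof:* Let $\Delta_0=(\delta H)^{10H}$, so that $\delta^m=o(\Delta_0)$.

First suppose that the formula is satisfiable, and take $T$ from the completeness property. By (11), for $t\le H^2$,
$$|\varphi_T(t)|\le\eta^2H^{cH}\sum_{j=1}^{2H}(\delta H^2)^j+\eta\sum_{j>2H}(\delta H^2)^j\le\eta^2H^{cH}+\eta\,(\delta H^2)^{2H}\le2\,\delta^{5H}H^{4H}.$$
For $t>H^2$, the integrand in $\Delta_T$ is at most $e^{|\varphi_T(t)|}\nu(t)\le3e^{-t}$. Hence $\Delta_T\le4\,\delta^{10H}H^{8H}+3e^{-H^2}=o(\Delta_0)$. By (13),
$$K_0\,R(S_T)\ge(1-\omega)^2-\tfrac14\,\omega\Delta_0.\tag{15}$$

Next let $T$ be any set that is not accurate. Then $|D_j(T)|\ge\eta/2$ for some $j\le H$. Using $|f_j|\ge1/j!$ and (7), we get
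$$\frac{|\varphi_{T,j}|}{(2m)^{2j+1}}\ge\frac{\kappa^H\eta}{2\,H!\,(22H)^{2H+1}}\ge\delta^{4H}H^{-(2c+7)H}\,2^{-O(H)}=\sqrt{\Delta_0}\;H^H\,2^{-O(H)}.$$
For large $H$, (12) therefore forces $\Delta_T\ge\Delta_0$. By (13),
$$K_0\,R(S_T)\le(1-\omega)^2-\tfrac34\,\omega\Delta_0.\tag{16}$$
An assortment without product $n+1$ has expected revenue at most $\sum_{i\le n}w_i\le\delta$, so it also obeys the bound in (16).

Comparing (15) and (16), we reach the following conclusion for a satisfiable formula. Every assortment that earns more than a fraction $1-\omega\Delta_0/2$ of the optimal expected revenue has the form $S_T$ with $T$ accurate.

We now set $\epsilon=z^{-m}\Delta_0/10=2^{-\Theta(H\log H)}$. We replace each $r_i$ by a rational number with $O(H\log H)$ bits that is within a factor of $1\pm\epsilon$ of it. A $(1-\epsilon)$-approximate solution for the rounded revenues is $(1-3\epsilon)$-approximate for the exact ones. Since $3\epsilon<\omega\Delta_0/2$, the recovery property holds.

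It remains to compute the rounded revenues. Each $r_i$ is $\Theta(1)$. It is obtained by arithmetic from $H^{O(1)}$ explicit integrals, with denominators bounded away from zero. The integrands and their derivatives are at most $H^{O(1)}e^{-t}$ in absolute value. So Riemann sums on $[0,H^2]$ with $\epsilon^{-O(1)}$ points reach the required precision, in time $2^{O(H\log H)}$. All other data are rational numbers with $O(H\log H)$ bits, so the instance has length $H^{O(1)}$. ■

## 8. Conclusions

When the largest depth is part of the input and ETH holds, the best possible exponent of $1/\epsilon$ in a scheme of fixed polynomial degree in $|I|$ is $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$. This is true with or without a knapsack constraint. The upper bound is unconditional, but its constants are large, and we make no claim about practical performance.

Our hard instances use a growing number of depths with geometrically increasing probabilities. Two natural special cases are thus not covered by the lower bound: a fixed largest depth, and a single depth shared by all customers. Theorem 4.1 applies to both, and it would be interesting to know whether either admits an FPTAS in general.

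## References

Akchen, Y.-C., K. Cakiroglu, F. Caro, J. Feldman. 2026. Do you have my size in stock? Assortment and inventory optimization under the consider-fit-then-choose choice model. arXiv:2608.15172.

Bai, Y., J. Feldman, H. Topaloglu, L. Wagner. 2021. Assortment optimization under the multinomial logit model in the presence of endogenous consideration sets. Manuscript, January 27, 2021.

Bai, Y., J. Feldman, H. Topaloglu, L. Wagner. 2024. Assortment optimization under the multinomial logit model with utility-based rank cutoffs. *Operations Research* **72**(4) 1453–1474.

Daskalakis, C., C. Papadimitriou. 2015. Sparse covers for sums of indicators. *Probability Theory and Related Fields* **162** 679–705.

Désir, A., V. Goyal, J. Zhang. 2022. Capacitated assortment optimization: Hardness and approximation. *Operations Research* **70**(2) 893–904.

Diakonikolas, I., D. M. Kane, A. Stewart. 2016a. Optimal learning via the Fourier transform for sums of independent integer random variables. *Conference on Learning Theory*. arXiv:1505.00662.

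Diakonikolas, I., D. M. Kane, A. Stewart. 2016b. Properly learning Poisson binomial distributions in almost polynomial time. *Conference on Learning Theory*. arXiv:1511.04066.

Erdős, P., J. L. Selfridge. 1975. The product of consecutive integers is never a power. *Illinois Journal of Mathematics* **19**(2) 292–301.

Feldman, J., H. Topaloglu. 2018. Capacitated assortment optimization under the multinomial logit model with nested consideration sets. *Operations Research* **66**(2) 380–391.

Gandikota, V., B. Ghazi, E. Grigorescu. 2018. NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. *SIAM Journal on Computing* **47**(4) 1547–1584.

Impagliazzo, R., R. Paturi. 2001. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* **62**(2) 367–375.

Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* **63**(4) 512–530.

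Khalid, H., B. Sturt. 2025. Assortment optimization and the sample average approximation. arXiv:2510.00850.

Tovey, C. A. 1984. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* **8**(1) 85–89.

Wan, D., J. Zhang. 2026. NP-hardness of bounded distance decoding for Reed–Solomon codes. arXiv:2609.29120.

Yellott, J. I. 1977. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology* **15**(2) 109–144.

## Appendix A: Evaluating the Expected Revenue

*Proof of Lemma 3.1:* The function $h(t)=e^{-(1+V(S))t}\,\mathbb P\{Z_{N\setminus S}(t)<Y\}$ is nonincreasing and at most $e^{-t}$. Its integral $G(S)$ is at least $g=1/(1+V(N))$. Let $t_l=\epsilon g(1+\epsilon)^l$, and choose $K=(|I|/\epsilon)^{O(1)}$ with $e^{-t_K}\le\epsilon g$.

By monotonicity, the sum $\Sigma=\sum_{l=1}^K(t_l-t_{l-1})\,h(t_l)$ is at most $G(S)$. In the other direction,
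$$(1+\epsilon)\,\Sigma=\sum_{l=1}^K(t_{l+1}-t_l)\,h(t_l)\ge\int_{t_1}^{t_{K+1}}h(t)\,dt\ge G(S)-3\epsilon g\ge(1-3\epsilon)\,G(S).$$
The law of $Z_{N\setminus S}(t_l)$ is a convolution of at most $n$ Bernoulli laws, so it takes $O(n^2)$ arithmetic operations. Each step forms convex combinations, so polynomially many bits give $h(t_l)$ within an additive error of $\epsilon g/t_K$. We thus obtain $G(S)$, and hence $R(S)$, with relative error $O(\epsilon)$. Dividing $\epsilon$ by a constant completes the proof. ■

## Appendix B: Shifts with a Large Prime Factor

The proof of the next lemma is a deletion argument due to Erdős; see Erdős and Selfridge (1975).

**Lemma B.1** *Let $M=H^{80}$, with $H$ large. At most $H/10$ of the integers $M+1,\ldots,M+2H$ have no prime factor larger than $2H$.*

*Proof:* For each prime $p\le2H$, mark an index $h_p$ that maximizes the exponent of $p$ in $M+h_p$. By Chebyshev's bound, only $O(H/\log H)$ indices are marked.

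For $h\ne h_p$, every power of $p$ that divides $M+h$ also divides $h-h_p$. Moreover, $\prod_{h\ne h_p}|h-h_p|=(h_p-1)!\,(2H-h_p)!$ divides $(2H)!$. So the product of the unmarked integers with no prime factor larger than $2H$ divides $(2H)!\le H^{4H}$. Each of them exceeds $H^{80}$, so there are at most $H/20$. Adding the marked indices gives the result. ■

## Appendix C: Bounds on Taylor Coefficients

**Lemma C.1** *Let $z\ge2$ be an integer, and write $\ln(1+z(e^y-1))=\sum_{j\ge1}f_jy^j$. The series converges to the function for $|y|\le1/(4z)$. Moreover, $f_1=z$ and $1/j!\le|f_j|\le(4z)^j$ for all $j\ge1$.*

*Proof:* For complex $y$ with $|y|\le1/(4z)$, we have $|z(e^y-1)|\le\frac12$. So the function is analytic on this disc and has modulus at most one there. Cauchy's estimate gives the upper bound.

Let $S(j,l)$ denote the Stirling numbers of the second kind. Expanding the logarithm and using $(e^y-1)^l=l!\sum_jS(j,l)\,y^j/j!$, we get
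$$j!\,f_j=\sum_{l=1}^j(-1)^{l-1}(l-1)!\,S(j,l)\,z^l.$$
For $j=1$ this equals $z$. For every $j$ it is an integer congruent to $z$ modulo $z^2$, so it is nonzero. ■

**Lemma C.2** *If $P(t)=\sum_{j=0}^mP_jt^j$ is a real polynomial and $m\ge1$, then $|P_j|\le(2m)^{2j+1}\,\|P\|_{L^2[0,1]}$ for all $j$.*

*Proof:* The shifted Legendre polynomials
$$\sqrt{2l+1}\,\sum_{j=0}^l(-1)^{l+j}\binom lj\binom{l+j}j\,t^j,\qquad l=0,\ldots,m,$$
are orthonormal in $L^2[0,1]$. The coefficient of $t^j$ in the $l$-th one has absolute value at most $\sqrt{2l+1}\,(2m)^{2j}$. We expand $P$ in this basis and apply the Cauchy–Schwarz inequality. Since $\sum_{l=0}^m(2l+1)=(m+1)^2$, we get $|P_j|\le(m+1)(2m)^{2j}\,\|P\|_{L^2[0,1]}$, and $m+1\le2m$. ■
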